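# Oracle-Efficient Confidence Bands for Dense Functional Data with Symmetric or Finite-Variance Measurement Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ independent curves are recorded with independent errors at $N$ equally spaced points, with $N$ at most polynomial in $n$. An estimator of the mean function is oracle efficient if it lies uniformly within $o_p(n^{-1/2})$ of the average of the unobserved curves. For a mean of Hölder smoothness $s\ge1$ and light-tailed errors, the sampling threshold is known to be $N\gg n^{1/(2s)}\log n$. We construct one estimator that attains this threshold when the errors are centered with bounded variance, and also when they are symmetric and tight, with no moment of any order. The curves must have more than two moments and obey the central limit theorem. For symmetric errors they must also satisfy a Kolmogorov increment bound with exponent $\gamma>s$, but they need not be symmetric themselves. For $1<\gamma<s$ we find the larger sampling exponent that is then required. We also find the exact threshold for centered errors with $q\in(1,2]$ moments. For curves with positive variance and a positive increment exponent, the estimators yield asymptotically exact simultaneous confidence bands of oracle width.

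**Keywords** Confidence band; Empirical characteristic function; Functional data; Heavy tails; Oracle efficiency.

**Mathematics Subject Classification** primary 62G08, 62G15; secondary 62G20, 62G35.

## 1. Introduction

Functional data are usually observed at finitely many points and with measurement error. When the points are dense enough, neither limitation affects inference on the mean function. The transition from sparse to dense sampling has been studied by Li and Hsing (2010), Cai and Yuan (2011), and Zhang and Wang (2016).

Simultaneous confidence bands for dense data were developed by Degras (2011) and Cao et al. (2012). Song et al. (2014) proved that the local linear estimator of a twice continuously differentiable mean is oracle efficient when $N\gg n^{1/4}\log n$. Their moment condition asks for more than $4+2\theta$ moments of the errors, where $N=O(n^\theta)$ and $\theta>5/8$. Berger et al. (2024) derived minimax rates in the supremum norm and identified $n^{1/(2s)}\log n$ as the threshold for smoothness $s$. They assume sub-Gaussian errors, and also give rates under at least four moments. The oracle theorem of Cai and Hu (2024) for random designs assumes at least three error moments, and the two-sample theory of Wilk and Holzmann (2026) assumes sub-Gaussian errors.

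The question behind this paper is whether the tails of the errors really matter. They do for linear smoothers, which are inconsistent under Cauchy errors. Robust smoothers, such as those of Lima et al. (2019) and Kalogridis and Van Aelst (2023), tolerate heavy tails. However, they target a robust center of the data, which in general differs from the mean when the trajectories are skewed. Oracle efficiency requires an estimator that is robust in the errors and yet linear in the trajectories, up to $o_p(n^{-1/2})$. We are not aware of an earlier construction that achieves this at the threshold without error moments.

We give such a construction for independent, symmetric and tight errors, under a moment bound on the increments of the trajectories. Each curve is first reconstructed by a local M-estimator. The average reconstruction error is then recovered from the phase of the empirical characteristic function of the residuals. A data-driven switch to a clipped estimator covers centered errors of bounded variance, and in that case the increment bound is not needed. We also prove lower bounds, and determine the exact moment requirement of the estimator of Song et al. (2014) under their bandwidth conditions.

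Several ingredients are known. The invariance of the phase under symmetric noise underlies the deconvolution method of Delaigle and Hall (2016). Local medians were used against heavy-tailed regression errors by Brown et al. (2008). Truncated means and two-point lower bounds under $q$ moments appear in Bubeck et al. (2013) and Devroye et al. (2016). Sample splitting and Richardson extrapolation are classical. The new step is to extrapolate the phase of cross-fitted residuals to frequency zero. This cancels the nonlinearity of the reconstruction to arbitrarily high order, at a cost in variance small enough to preserve the threshold.

Section 2 states the results, Sec. 3 decomposes the estimation error, and Sec. 4 describes the computation of the band. The proofs are in the Appendix.

## 2. Model and Main Results

We observe
$$Y_{ij}=\xi_i(x_j)+\varepsilon_{ij},\qquad \xi_i=m+Z_i,\qquad x_j=j/N,\qquad 1\le i\le n,\ 1\le j\le N. \tag{2.1}$$
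Any heteroscedasticity is absorbed in the law $F_j$ of $\varepsilon_{ij}$. The infeasible estimator is $\bar m=n^{-1}\sum_i\xi_i=m+\bar Z$.

We write $\|\cdot\|$ for the supremum norm on $[0,1]$, $\omega(f,\delta)$ for the modulus of continuity, and $a_n\gg b_n$ for $a_n/b_n\to\infty$. An estimator $\tilde m$ is *oracle efficient* if
$$n^{1/2}\|\tilde m-\bar m\|=o_p(1).$$
The mean and all laws may depend on $n$, provided that the constants in the assumptions do not. Oracle efficiency *over a class* means oracle efficiency along every sequence of models in the class.

For $s\ge1$ put $s_0=\lceil s\rceil-1$. The class $\mathcal H(s,B)$ consists of the functions whose derivatives of orders $0,\dots,s_0$ are bounded by $B$, the last being Hölder continuous with exponent $s-s_0$ and constant $B$. Our assumptions are as follows.

**(A1)** $m\in\mathcal H(s,B)$ for some $s\ge1$ and $B>0$.

**(A2)** $\log N=O(\log n)$, and the bandwidth $h$ satisfies $Nh/\log n\to\infty$ and $nh^{2s}\to0$.

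**(A3)** The kernel $K$ is a symmetric Lipschitz probability density on $\mathbb R$, supported in $[-1,1]$.

**(A4)** The $Z_i$ are iid copies of a centered continuous process $Z$ with $E\|Z\|^R\le C$ for some $R>2$. Moreover, $n^{1/2}\omega(\bar Z,\delta_n)=o_p(1)$ whenever $\delta_n\to0$.

**(A5)** The errors are independent of each other and of the trajectories, and $\varepsilon_{ij}\sim F_j$. The family of all $F_j$, over all $j$ and $n$, is tight.

Some results use one further assumption.

**(A6)** For some $\gamma\in[0,R]$,
$$E|Z(x)-Z(x')|^R\le C|x-x'|^\gamma, \tag{2.2}$$
and for some $\epsilon_0>0$ and all large $n$,
$$N^\gamma(Nh)^{(R-1)/2}\ge n^{1/2+\epsilon_0}. \tag{2.3}$$

For polynomially bounded $N$, a bandwidth satisfying (A2) exists exactly when $N\gg n^{1/(2s)}\log n$. If $\gamma>s$, then (2.3) follows from (A2). If $\gamma>1$, then (2.2) implies the last part of (A4), by Rosenthal's inequality and Kolmogorov's criterion. Thus, under (A2), every centered continuous Gaussian process with Hölder continuous covariance satisfies (A4) and (A6) for large $R$.

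For a fixed law, the last part of (A4) amounts to the central limit theorem in $C[0,1]$. It holds under conditions (A4) and (A5′) of Song et al. (2014). There $Z=\sum_l\xi_l\phi_l$ with $\sum_l\|\phi_l\|<\infty$, so the terms $l>l_0$ contribute at most $\sum_{l>l_0}\|\phi_l\|$ to $E\|n^{1/2}\bar Z\|$. Minkowski's inequality gives our moment bound with $R>4$.

Fix $C_0\ge1$. For $q>1$, let $\mathcal M_q$ be the class of errors satisfying (A5), $E\varepsilon_{ij}=0$ and $E|\varepsilon_{ij}|^q\le C_0$.

We now define the estimators. Put
$$k=Nh,\qquad \Lambda=k/\log n,\qquad J(x)=\{j:|x_j-x|\le h\}.$$
Let $w_j(x)$ be the local polynomial weights of degree $s_0$ with kernel $K$ and bandwidth $h$. Write $S[a_j](x)=\sum_jw_j(x)a_j$ and $\psi_\tau(y)=\max\{-\tau,\min(y,\tau)\}$. The ordinary and the clipped estimators are
$$\hat m_{\rm LP}=S\Big[n^{-1}\sum_iY_{ij}\Big],\qquad \hat m_\tau=S\Big[n^{-1}\sum_i\psi_\tau(Y_{ij})\Big].$$
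For $s=2$, $\hat m_{\rm LP}$ is the estimator of Song et al. (2014).

For the phase estimator, set
$$\lambda=\min(\Lambda,\ n/\log^2n),\qquad D=\lceil(\log\lambda)^{1/2}\rceil,\qquad L=\lceil n^{3/D}\rceil,\qquad t_r=rD^2\lambda^{-1/2}.$$
Under (A2) we have $D\to\infty$, so $L<N/2$ for all large $n$. For a complex function $\chi$, define with the principal argument
$$\Phi(\chi)=\sum_{r=1}^Dc_r\frac{\arg\chi(t_r)}{t_r},\qquad c_r=\prod_{1\le l\le D,\ l\ne r}\frac{l^2}{l^2-r^2}=\frac{2(-1)^{r-1}(D!)^2}{(D-r)!\,(D+r)!}. \tag{2.4}$$
Let $I_j$ consist of the $L$ indices nearest to $j$ whose parity differs from that of $j$, with ties broken to the left. The pilot $\hat\xi_{ij}$ is the unique root $y$ of
$$\sum_{l\in I_j}\arctan(Y_{il}-y)=0.$$
With $\iota=\sqrt{-1}$, put
$$\hat\chi_j(u)=\frac1n\sum_ie^{\iota u(Y_{ij}-\hat\xi_{ij})},\qquad \hat m_\Phi=S\Big[\frac1n\sum_i\hat\xi_{ij}+\Phi(\hat\chi_j)\Big]. \tag{2.5}$$

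Our main estimator chooses between clipping and the phase. With $\tau_0=(n\Lambda)^{1/2}$, let
$$\hat V=\max_x\frac1{nk}\sum_i\sum_{j\in J(x)}\min(Y_{ij}^2,\tau_0^2),\qquad 
\hat m=\begin{cases}\hat m_{\tau_0},&\hat V\le\Lambda^{1/4},\\ \hat m_\Phi,&\hat V>\Lambda^{1/4}.\end{cases} \tag{2.6}$$
It depends on $s$, $h$ and $K$, but not on $R$, $\gamma$ or the error laws.

**Theorem 1.** *Under (A1)–(A5), $n^{1/2}\|\hat m-\bar m\|=o_p(1)$ in each of the following cases:*

*(i) the errors belong to $\mathcal M_2$;*

*(ii) every $F_j$ is symmetric about zero, and (A6) holds.*

**Remark 1.** Case (ii) requires no moment, no density, and no continuity of $F_j$ in $j$. When $\gamma>s$, its only sampling condition is (A2). For $s=2$, this is the condition of Song et al. (2014). For example, Brownian trajectories with Cauchy errors admit oracle efficiency at the same sampling threshold as with Gaussian errors.

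The next theorem treats the ordinary estimator, and errors that may be both asymmetric and of infinite variance. Put $\theta_q=(2-q)/(2q-2)$.

**Theorem 2.** *Assume (A1)–(A5).*

*(a) For $q>1$, $\hat m_{\rm LP}$ is oracle efficient over $\mathcal M_q$ if and only if $nN=o\{(n^{1/2}Nh)^q\}$.*

*(b) For $1<q\le2$, if $Nh\gg n^{\theta_q}\log n$, then $\hat m_\tau$ with $\tau=(n\Lambda)^{1/q}$ is oracle efficient over $\mathcal M_q$.*

*(c) Suppose that $F_1=\dots=F_N$ and (A6) holds. Then $\hat m_\Phi-b_n$ is oracle efficient for some nonrandom constants $b_n$. If also the errors belong to $\mathcal M_q$ with $1<q\le2$, and $N\gg n^{\theta_q}$, then*
$$\hat m_\Phi+\frac1{nN}\sum_{i,j}\{Y_{ij}-\hat m_\Phi(x_j)\}$$
*is oracle efficient.*

The first claim of (c) needs neither symmetry nor moments. Under (A6), the centered function $m-\int m$ can therefore be estimated as by the oracle under any fixed common error law.

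The following lower bounds apply to all estimators and do not assume (A2). Part (a) is a version for oracle efficiency of the lower bound of Berger et al. (2024).

**Theorem 3.** *In (a)–(c), fix any law of $Z$, let $1<q\le2$, and suppose that some estimator is oracle efficient over $m\in\mathcal H(s,B)$ and the stated errors.*

*(a) For $N(0,1)$ errors, necessarily $N\gg n^{1/(2s)}\log n$.*

*(b) For $\mathcal M_q$, necessarily $N\gg n^{1/(2s)+\theta_q}\log n$.*

*(c) For the identically distributed errors in $\mathcal M_q$, necessarily $N\gg n^{\theta_q}$.*

*(d) Let $R>2$, $1<\gamma<s$ and $\gamma\le R$. Let $N\asymp n^\theta$ with*
$$\frac1{2s}<\theta<\theta^*:=\frac1{2s}\cdot\frac{2s+R-1}{2\gamma+R-1}.$$
*There are two sequences of models, with one fixed symmetric error law, that satisfy (A1), (A4), (A5) and (2.2), and no estimator is oracle efficient along both.*

**Remark 2.** For $s=2$, trajectories satisfying (A4), and polynomially bounded $N$, the theorems give the following necessary and sufficient conditions.

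| Errors | Estimators | Condition for oracle efficiency |
|---|---|---|
| Symmetric and tight, with $\gamma>2$ in (2.2) | all | $N\gg n^{1/4}\log n$ |
| $\mathcal M_q$, $1<q\le2$, identical laws, with $\gamma>2$ | all | $N\gg\max(n^{1/4}\log n,\ n^{\theta_q})$ |
| $\mathcal M_q$, $1<q\le2$ | all | $N\gg n^{1/4+\theta_q}\log n$ |
| $\mathcal M_q$, $q>1$ | local linear, some $h$ obeying (A2) | $N\gg\max(n^{1/4}\log n,\ n^{(4-q)/(4q-4)})$ |

Thus the local linear estimator covers the whole range $N\gg n^{1/4}\log n$ exactly when $q\ge5/2$. Under bounded variance it needs $N\gg n^{1/2}$.

**Remark 3.** Let $1<\gamma<s$ and $N\asymp n^\theta$ with $\theta>\theta^*$. Then $h=n^{-1/(2s)}/\log n$ satisfies (A2) and (2.3). By Theorems 1(ii) and 3(d), $\theta^*$ is therefore the exact sampling exponent for symmetric errors. For $\gamma\le s$ we do not determine the subpolynomial factors in the threshold, and for $\gamma\le1$ we do not claim that (2.3) is sharp.

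Let $G$ be the covariance function of $Z$. Let $Q_{1-\alpha}$ be the $(1-\alpha)$-quantile of $\|\zeta\|$, where $\zeta$ is a centered Gaussian process whose covariance is the correlation function of $Z$. The estimators $\hat G(x)$ and $\hat Q_{1-\alpha}$ are defined in Sec. 4.

**Corollary 1.** *Assume (A1)–(A5). Let $Z$ have a fixed law with $\min_xG(x,x)>0$ that satisfies (2.2) for some $\gamma>0$. Then, for $\alpha\in(0,1)$,*
$$\sup_x|\hat G(x)-G(x,x)|+|\hat Q_{1-\alpha}-Q_{1-\alpha}|=o_p(1).$$
*For any oracle-efficient estimator $\tilde m$, in particular for $\hat m$ under the conditions of Theorem 1,*
$$P\big\{|\tilde m(x)-m(x)|\le n^{-1/2}\hat G(x)^{1/2}\hat Q_{1-\alpha}\ \text{ for all }x\in[0,1]\big\}\to1-\alpha.$$

## 3. Decomposition

Let $\mu_j$ be the root $y$ of $\sum_{l\in I_j}E\arctan(\varepsilon_{1l}-y)=0$, and let $\varphi_j$ be the characteristic function of $F_j$. Define
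$$d_{ij}=\xi_i(x_j)+\mu_j-\hat\xi_{ij},\qquad \bar d_j=\frac1n\sum_id_{ij},\qquad \chi_j(u)=\frac1n\sum_ie^{\iota ud_{ij}}.$$
The residual $Y_{ij}-\hat\xi_{ij}$ equals $d_{ij}+\varepsilon_{ij}-\mu_j$. Given the trajectories and the errors of parity opposite to $j$, the mean of $\hat\chi_j(u)$ is therefore
$$A_j(u)=\chi_j(u)\varphi_j(u)e^{-\iota u\mu_j}.$$

Under (A1)–(A6), the Appendix shows that these three factors and $\hat\chi_j/A_j$ tend to one in probability, uniformly in $j$ and in $u\in\{t_1,\dots,t_D\}$. Their principal arguments then add. Since $\sum_rc_r=1$, we obtain, with probability tending to one,
$$\hat m_\Phi=S[\bar m(x_j)]+S[\Phi(\varphi_j)]+S[\Phi(\chi_j)-\bar d_j]+S[\Phi(\hat\chi_j/A_j)]. \tag{3.1}$$

The second term is nonrandom. It vanishes for symmetric errors, because $\varphi_j(t_r)$ is then real and positive. It is constant in $x$ for identically distributed errors. The next three propositions handle the other terms.

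**Proposition 1.** *Under (A1)–(A4), $\|S[\bar m(x_j)]-\bar m\|=o_p(n^{-1/2})$.*

**Proposition 2.** *Under (A1)–(A6), $\max_j|\Phi(\chi_j)-\bar d_j|=o_p(n^{-1/2})$ and $\max_{j,r}|\chi_j(t_r)-1|=o_p(1)$.*

**Proposition 3.** *Under (A1)–(A6), $\|S[\Phi(\hat\chi_j/A_j)]\|=O_p(D^{-1}n^{-1/2})$.*

For the clipped estimator, define
$$\beta(\tau)=\max_j\big|E\,\varepsilon_{1j}1(|\varepsilon_{1j}|\le\tau/2)\big|,\qquad V(\tau)=\max_x\frac1k\sum_{j\in J(x)}E\min(\varepsilon_{1j}^2,\tau^2).$$

**Proposition 4.** *Under (A1)–(A5), if $\tau\ge n^{1/2}$, then*
$$\|\hat m_\tau-S[\bar m(x_j)]\|=O_p\Big\{\beta(\tau)+\frac{V(\tau)}\tau+\frac\tau{n\Lambda}\Big\}.$$

## 4. Implementation

The raw data may have no variance, so we estimate the covariance from the pilots. Put
$$\hat Z_{ij}=\hat\xi_{ij}-\frac1n\sum_{i'}\hat\xi_{i'j},\qquad \hat G_j=\frac1n\sum_i\hat Z_{ij}^2.$$
Set $\hat G(x)=\hat G_j$, where $x_j$ is a design point nearest to $x$. Draw iid standard normal multipliers $g_1,\dots,g_n$, independently of the data. Then $\hat Q_{1-\alpha}$ is the conditional $(1-\alpha)$-quantile of
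$$\max_j\ (n\hat G_j)^{-1/2}\Big|\sum_ig_i\hat Z_{ij}\Big|.$$

The procedure requires $nN$ monotone scalar equations and $D$ evaluations of an empirical characteristic function at each design point. The choices of $D$, $L$ and $t_r$ are made for the asymptotic theory, and $L<N/2$ may require a very large $n$. We have not calibrated them for finite samples, and we report no numerical study.

## Appendix

The letters $c$ and $C$ denote positive constants that do not depend on $n$. We take $n$ large, and "with high probability" means with probability tending to one. Put
$$\kappa=n^{-1/D},\qquad \eta=\kappa/(3t_D).$$
By (A2), $N\ge n^{1/(2s)}$, $D\to\infty$ and $D\le1+(\log n)^{1/2}$. Consequently
$$t_D\to0,\qquad L=n^{o(1)},\qquad \kappa\le e^{-c\sqrt{\log n}},\qquad \eta=\lambda^{1/2}n^{-o(1)},\qquad 4\kappa\le\eta\le n^{1/2}. \tag{A.1}$$
By (A4) and Markov's inequality, for every sufficiently small $\epsilon>0$,
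$$\max_i\|Z_i\|\le n^{1/2-\epsilon}\quad\text{with high probability.} \tag{A.2}$$

### A.1. Preliminaries

The weights reproduce polynomials of degree $s_0$, vanish outside $J(x)$, and satisfy
$$|w_j(x)|\le C/k,\qquad \sum_j|w_j(x)|\le C,\qquad \sum_j|w_j(x)-w_j(x')|\le C|x-x'|/h. \tag{A.3}$$
To see this, put $u_j=(x_j-x)/h$ and $\mathbf u_j=(1,u_j,\dots,u_j^{s_0})^T$. Then $w_j(x)$ is the first coordinate of $k^{-1}K(u_j)\mathbf B(x)^{-1}\mathbf u_j$, where $\mathbf B(x)=k^{-1}\sum_jK(u_j)\mathbf u_j\mathbf u_j^T$. This matrix is within $O(1/k)$ of the corresponding integral over an interval containing $[-1,0]$ or $[0,1]$, so it is uniformly positive definite. It is also Lipschitz in $x$ with constant $C/h$, and (A.3) follows.

Each window $J(x)$ has at most $3k$ elements, and there are at most $N^2$ distinct windows.

**Lemma A.1.** *Assume (A2) and (A3).*

*(a) Let $U_{ij}$ be independent and centered, with $|U_{ij}|\le M$ and $(nk)^{-1}\sum_i\sum_{j\in J(x)}EU_{ij}^2\le V$ for all $x$. With probability at least $1-1/n$,*
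$$\Big\|S\Big[n^{-1}\sum_iU_{ij}\Big]\Big\|\le C\Big\{\Big(\frac V{n\Lambda}\Big)^{1/2}+\frac M{n\Lambda}\Big\}.$$

*(b) Consider at most $N^2$ variables $W$, each a sum of independent terms with values in $[0,M]$. With high probability, all of them satisfy $|W-EW|\le EW/2+CM\log n$.*

*Proof.* In (a), the summands at a fixed $x$ are bounded by $CM/(nk)$ and have total variance at most $CV/(nk)$. Apply Bernstein's inequality on a grid of mesh $h/(n\Lambda)$, which has at most $nN$ points. By (A.3), passing from the grid to $[0,1]$ costs at most $CM/(n\Lambda)$.

Part (b) follows from Bernstein's inequality, the bound $\operatorname{var}W\le M\,EW$, and a union bound. ∎

**Lemma A.2.** *For real numbers $d_1,\dots,d_n$ with average $\bar d$, put*
$$\chi(u)=n^{-1}\sum_ie^{\iota ud_i},\qquad \rho=n^{-1}\sum_i|d_i|1(|d_i|>\eta).$$
*If $\kappa\le1/2$ and $t_D\rho\le1/4$, then*
$$|\Phi(\chi)-\bar d|\le12D\eta n^{-2}+5D\rho,\qquad \max_r|\chi(t_r)-1|\le\kappa/3+t_D\rho.$$

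*Proof.* The second bound follows from $|e^{\iota v}-1|\le|v|$. For the first, note from (2.4) that $|c_r|\le2$. By Lagrange interpolation, $\sum_rc_rP(t_r^2)=P(0)$ for every polynomial $P$ of degree less than $D$.

Define $\chi^\circ$ and $\bar d^\circ$ from the numbers $d_i1(|d_i|\le\eta)$. For complex $z$ with $|z|\le1/(3\eta)$,
$$|\chi^\circ(z)-1|\le e^{1/3}-1<1/2.$$
Hence $\log\chi^\circ$ is analytic and bounded by one on this disc. By Cauchy's estimate, its $l$th Taylor coefficient has modulus at most $(3\eta)^l$.

On the real axis, the imaginary part of $\log\chi^\circ$ is odd, with linear term $\bar d^\circ u$. There is therefore a polynomial $P$ of degree less than $D$, with $P(0)=\bar d^\circ$, such that for $0<u\le t_D$,
$$\Big|\frac{\arg\chi^\circ(u)}u-P(u^2)\Big|\le\sum_{l\ge2D+1}(3\eta)^lu^{l-1}\le6\eta\kappa^{2D}=6\eta n^{-2}.$$
Thus $|\Phi(\chi^\circ)-\bar d^\circ|\le12D\eta n^{-2}$.

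Finally, $|\chi(t_r)-\chi^\circ(t_r)|\le t_r\rho$. Both numbers lie in the disc $|z-1|\le1/2$, on which the logarithm is 2-Lipschitz. Hence $|\Phi(\chi)-\Phi(\chi^\circ)|\le4D\rho$. Since $|\bar d-\bar d^\circ|\le\rho$, the lemma follows. ∎

**Lemma A.3.** *Assume (A1)–(A5), and put $\Omega_{ij}=\max_{l\in I_j}|Z_i(x_l)-Z_i(x_j)|$. Then $\max_j|\mu_j|\le C$, and with high probability*
$$|d_{ij}|\le2\kappa+\Omega_{ij}\quad\text{for all }i,j.$$
*If (2.2) holds, then $\max_jE\Omega_{ij}^R\le n^{o(1)}N^{-\gamma}$.*

*Proof.* By tightness, choose $a$ with $F_l([-a,a])\ge3/4$ for all $l$ and $n$. The function
$$\Psi_j(y)=L^{-1}\sum_{l\in I_j}E\arctan(\varepsilon_{1l}-y)$$
is strictly decreasing, and $\Psi_j(a+1)\le-3\pi/16+\pi/8<0$. Likewise $\Psi_j(-a-1)>0$, so $|\mu_j|\le a+1$. For $|y|\le a+2$,
$$-\Psi_j'(y)\ge\tfrac34\{1+(2a+2)^2\}^{-1}.$$

Let $e_{ij}$ be the root of $\sum_{l\in I_j}\arctan(\varepsilon_{il}-y)=0$. Hoeffding's inequality at $y=\mu_j\pm\kappa$ gives
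$$P(|e_{ij}-\mu_j|>\kappa)\le2e^{-cL\kappa^2}\le2e^{-c/\kappa}.$$
By (A.1), the sum of these probabilities over $i$ and $j$ tends to zero.

The root is increasing in each observation and equivariant under common shifts. Since $|l-j|\le2L$ for $l\in I_j$, it follows that
$$|\hat\xi_{ij}-\xi_i(x_j)-e_{ij}|\le\max_{l\in I_j}|\xi_i(x_l)-\xi_i(x_j)|\le\Omega_{ij}+2BL/N.$$
Here $2BL/N\le\kappa$, because $L/\kappa=n^{o(1)}$. This proves the bound on $d_{ij}$. The last claim follows from $E\Omega_{ij}^R\le CL(2L/N)^\gamma$. ∎

### A.2. Proof of Proposition 1

Polynomial reproduction, Taylor's theorem and (A.3) give
$$\|S[\bar m(x_j)]-\bar m\|\le Ch^s+C\omega(\bar Z,h).$$
Both terms are $o_p(n^{-1/2})$, by (A2) and (A4). ∎

### A.3. Proof of Proposition 2

Choose $\epsilon>0$ so small that (A.2) holds and
$$N^\gamma\lambda^{(R-1)/2}\ge n^{1/2+2\epsilon}.$$
This is possible by (2.3) when $\lambda=\Lambda$, and because $R>2$ when $\lambda=n/\log^2n$.

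Let $\rho_j=n^{-1}\sum_i|d_{ij}|1(|d_{ij}|>\eta)$. Since $2\kappa\le\eta/2$, Lemma A.3 shows that with high probability, for all $j$,
$$\rho_j\le\frac2n\sum_i\Omega_{ij}1(\Omega_{ij}>\eta/2).$$
The summands are independent over $i$. By Lemma A.3 and (A.1), their means are at most
$$(\eta/2)^{1-R}E\Omega_{ij}^R\le n^{o(1)}\lambda^{-(R-1)/2}N^{-\gamma}\le n^{-1/2-\epsilon}.$$

By (A.2), we may multiply the $i$th summand by $1(\|Z_i\|\le n^{1/2-\epsilon})$. It is then bounded by $2n^{1/2-\epsilon}$, and Lemma A.1(b) yields
$$\max_j\rho_j=O_p(n^{-1/2-\epsilon}\log n).$$
Both claims now follow from Lemma A.2 and (A.1). ∎

### A.4. Proof of Proposition 3

Tightness and $t_D\to0$ give $\max_{j,r}|\varphi_j(t_r)-1|\to0$. Also $t_D\max_j|\mu_j|\to0$. With Proposition 2, this yields $\max_{j,r}|A_j(t_r)-1|=o_p(1)$.

Consider odd $j$, and condition on the trajectories and on all errors at even design indices. The $d_{ij}$ and $A_j$ are then fixed, and
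$$\hat\chi_j(u)-A_j(u)=\frac1n\sum_ie^{\iota u(d_{ij}-\mu_j)}\{e^{\iota u\varepsilon_{ij}}-\varphi_j(u)\}. \tag{A.4}$$
The summands are centered, bounded by 2, and conditionally independent over $i$ and odd $j$. The same holds for even $j$ with the parities exchanged.

Put $\Delta_{jr}=\hat\chi_j(t_r)/A_j(t_r)-1$. Hoeffding's inequality and a union bound give
$$\max_{j,r}|\Delta_{jr}|^2=O_p(\log n/n).$$
This also completes the justification of (3.1).

Next multiply the summands in (A.4) by $A_j(u)^{-1}1\{|A_j(u)|\ge1/2\}$ and take imaginary parts. The resulting variables are conditionally independent, centered and bounded by 4. Apply Lemma A.1(a) conditionally, for each parity and each $u=t_r$. All the indicators equal one with high probability, and $2D/n\to0$, so
$$\max_r\|S[\operatorname{Im}\Delta_{jr}]\|=O_p\{(n\Lambda)^{-1/2}\}.$$

For $|z|\le1/2$ we have $|\arg(1+z)-\operatorname{Im}z|\le|z|^2$. Moreover, $\sum_r|c_r|/t_r\le2\lambda^{1/2}/D$. Therefore
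$$\|S[\Phi(\hat\chi_j/A_j)]\|=O_p\Big[\frac{\lambda^{1/2}}D\Big\{(n\Lambda)^{-1/2}+\frac{\log n}n\Big\}\Big]=O_p(D^{-1}n^{-1/2}),$$
by the definition of $\lambda$. ∎

### A.5. Proof of Proposition 4

By (A.2), $\max_i\|\xi_i\|\le\tau/2$ with high probability. Condition on trajectories with this property, and put $U_{ij}=\psi_\tau(Y_{ij})-\xi_i(x_j)$.

These variables are conditionally independent and satisfy $|U_{ij}|\le\min(|\varepsilon_{ij}|,2\tau)$. They equal $\varepsilon_{ij}$ when $|\varepsilon_{ij}|\le\tau/2$. Their conditional means are therefore bounded in modulus by
$$\beta(\tau)+2\tau P(|\varepsilon_{ij}|>\tau/2)\le\beta(\tau)+8\tau^{-1}E\min(\varepsilon_{ij}^2,\tau^2).$$
After smoothing, the means contribute at most $C\{\beta(\tau)+V(\tau)/\tau\}$.

Apply Lemma A.1(a) to the centered variables with $M=4\tau$ and $V=4V(\tau)$. The result follows because $\{V(\tau)/(n\Lambda)\}^{1/2}\le V(\tau)/\tau+\tau/(n\Lambda)$. ∎

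### A.6. Proof of Theorem 1

Write $V_0=V(\tau_0)$, and define $\tilde V$ as $\hat V$ with $\varepsilon_{ij}$ in place of $Y_{ij}$. The terms of $\tilde V$ are bounded by $\tau_0^2/(nk)=1/\log n$. By Lemma A.1(b), with high probability,
$$V_0/2-C\le\tilde V\le2V_0+C. \tag{A.5}$$
Since $\psi_{\tau_0}$ is 1-Lipschitz, Minkowski's inequality gives
$$|\hat V^{1/2}-\tilde V^{1/2}|\le\Big(\frac3n\sum_i\|\xi_i\|^2\Big)^{1/2}=O_p(1). \tag{A.6}$$
Propositions 1 and 4 give
$$n^{1/2}\|\hat m_{\tau_0}-\bar m\|=O_p\{n^{1/2}\beta(\tau_0)+(V_0+1)\Lambda^{-1/2}\}+o_p(1). \tag{A.7}$$

In case (i), $V_0\le C$ and $\beta(\tau_0)\le C/\tau_0$, so (A.7) is $o_p(1)$. By (A.5) and (A.6), $\hat V=O_p(1)$. Hence $\hat m=\hat m_{\tau_0}$ with high probability.

In case (ii), $\Phi(\varphi_j)=0$ for all $j$. By (3.1) and Propositions 1–3, $\hat m_\Phi$ is oracle efficient. Symmetry also gives $\beta(\tau_0)=0$.

Along the $n$ with $V_0\le\Lambda^{1/3}$, (A.7) is $o_p(1)$, so both branches of (2.6) are oracle efficient. Along the remaining $n$, (A.5) and (A.6) show that $\hat V>\Lambda^{1/4}$ with high probability, and then $\hat m=\hat m_\Phi$. ∎

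### A.7. Proof of Theorem 2

(a) By Proposition 1, oracle efficiency is equivalent to $\|\tilde e\|=o_p(n^{-1/2})$, where $\tilde e=S[n^{-1}\sum_i\varepsilon_{ij}]$. Put $H=n^{1/2}k$.

Suppose that $nNH^{-q}\to0$. Then $nkH^{-q}=o(h)=o(n^{-1/(2s)})$. Split each error at the level $\tau=H/\log^2n$.

The variables $\varepsilon_{ij}1(|\varepsilon_{ij}|\le\tau)$ have means bounded in modulus by
$$C\tau^{1-q}=Cn^{-1/2}\,nkH^{-q}(\log n)^{2q-2}=o(n^{-1/2}).$$
Their variances are $o(\Lambda)$. Indeed, they are bounded when $q\ge2$, and are at most $CH^{2-q}=C\Lambda\,nkH^{-q}\log n$ when $q<2$. Also $\tau/(n\Lambda)=n^{-1/2}/\log n$. By Lemma A.1(a), these variables contribute $o_p(n^{-1/2})$ to $\|\tilde e\|$.

The expected number of pairs $(i,j)$ with $j\in J(x)$ and $|\varepsilon_{ij}|>\tau$ is at most $Cnk\tau^{-q}\le n^{-1/(3s)}$. By independence, the probability that some window contains at least $\nu$ such pairs is at most $N^2n^{-\nu/(3s)}$. This tends to zero for a large fixed $\nu$. Markov's inequality gives $\max_{i,j}|\varepsilon_{ij}|=o_p(H)$. The large errors therefore contribute at most $C\nu\,o_p(H)/(nk)=o_p(n^{-1/2})$.

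Conversely, suppose that $nNH^{-q}\ge c$ along a subsequence. Let the errors equal $\pm H$ with probability $H^{-q}/2$ each, and zero otherwise. They belong to $\mathcal M_q$.

Integrating $\sum_jw_j(x)=1$ gives $N^{-1}\sum_jk\|w_j\|\ge1/2$. By (A.3), at least $cN$ indices then satisfy $\|w_j\|\ge1/(4k)$. With probability bounded away from zero, some summand $n^{-1}w_j\varepsilon_{ij}$ of $\tilde e$ thus has norm at least $n^{-1/2}/4$.

Lévy's inequality states that independent symmetric random elements $X_l$ of a separable Banach space satisfy
$$P\Big(\max_l\|X_l\|>t\Big)\le2P\Big(\Big\|\sum_lX_l\Big\|>t\Big)$$
(Ledoux and Talagrand, 1991, Proposition 2.3). Hence $\|\tilde e\|$ is not $o_p(n^{-1/2})$.

(b) Here $\beta(\tau)\le C\tau^{1-q}$ and $V(\tau)\le C\tau^{2-q}$. The bound in Proposition 4 is therefore $O_p\{(n\Lambda)^{1/q-1}\}$. This is $o_p(n^{-1/2})$ when $\Lambda\gg n^{\theta_q}$, and Proposition 1 completes the proof.

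(c) The first claim follows from (3.1) and Propositions 1–3, with $b_n=\Phi(\varphi_1)$. The recentered estimator then equals $\bar m+\bar\varepsilon+o_p(n^{-1/2})$ uniformly, where $\bar\varepsilon$ is the average of all the errors.

For independent centered variables and $1\le q\le2$, von Bahr and Esseen (1965) proved that $E|\sum_lX_l|^q\le2\sum_lE|X_l|^q$. Thus $\bar\varepsilon=O_p\{(nN)^{1/q-1}\}$, which is $o_p(n^{-1/2})$ when $N\gg n^{\theta_q}$. ∎

### A.8. Proof of Theorem 3

Fix a smooth function $g$ supported in $(0,1)$, with $0\le g\le1$ and $g(1/2)=1$. Put
$$M=\lceil n^{1/(2s)}\rceil,\qquad \delta=an^{-1/2},\qquad k_0=N/M+1.$$
For all sufficiently small $a>0$, the functions
$$m_v(x)=\delta\sum_{l=1}^Mv_l\,g(Mx-l+1),\qquad v\in\{0,1\}^M,$$
belong to $\mathcal H(s,B)$. Each bump covers at most $k_0$ design points.

In (a)–(c), reveal the $Z_i$ to the statistician. The informative observations are then $m(x_j)+\varepsilon_{ij}$. If $\tilde m$ is oracle efficient, then $\tilde m-\bar Z$ estimates $m$ with error $o_p(n^{-1/2})$, uniformly over the class. In (a) and (b), it therefore recovers $v$ with high probability, uniformly in $v$.

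Under the uniform prior on $v$, the $M$ testing problems below are independent. If each has Bayes error at least $M^{-1/2}$, the probability of recovering $v$ is at most $(1-M^{-1/2})^M\to0$. This is a contradiction, so it suffices to establish that bound on the Bayes errors.

(a) If the condition fails, then $k_0\le C\log n$ along a subsequence. Each Bayes error is at least $P\{N(0,1)>a\sqrt{k_0}/2\}$. This exceeds $M^{-1/2}$ when $a$ is small and $n$ is large.

(b) Let $p=(2\delta^q)^{1/(q-1)}$, let $B_{ij}$ be iid Bernoulli variables with mean $p$, and take
$$\varepsilon_{ij}=m(x_j)(B_{ij}/p-1). \tag{A.8}$$
These errors are centered, and $E|\varepsilon_{ij}|^q\le2\delta^qp^{1-q}=1$. The observations are $m(x_j)B_{ij}/p$. A bump is invisible if all its $B_{ij}$ vanish, so each Bayes error is at least
$$\tfrac12(1-p)^{nk_0}\ge\tfrac12\exp\{-Ca^{q/(q-1)}n^{-\theta_q}k_0\}.$$
If the condition fails, then $k_0\le Cn^{\theta_q}\log n$ along a subsequence. The last expression then exceeds $M^{-1/2}$ for small $a$.

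(c) Compare $m\equiv0$ with $m\equiv\delta$, using the errors (A.8). They are now identically distributed. The Bayes error is $(1-p)^{nN}/2$. It stays bounded away from zero along any subsequence with $N=O(n^{\theta_q})$, which contradicts oracle efficiency.

(d) Let the errors have the symmetric density
$$f(y)=\frac{c}{(2+|y|)\log^2(2+|y|)}.$$
Put $p=(nk_0)^{-1/2}(\log n)^{-2}$ and $T=\delta/p=ak_0^{1/2}\log^2n$. Let $B_j$ be Bernoulli with mean $p$ and $U_j$ uniform on $[0,2]$, all independent. Define
$$X(x)=Tg(Mx)\sum_{j=0}^NB_jU_j(1-|Nx-j|)_+.$$
The hat functions sum to one, so $EX(x)=\delta g(Mx)$, which belongs to $\mathcal H(s,B)$.

The two models are $\xi_i\equiv\zeta_i$ and $\xi_i=\zeta_i+X_i$. Here the $\zeta_i$ are standard normal variables, the $X_i$ are copies of $X$, and all are independent.

We first check the assumptions. The inequality $\theta<\theta^*$ gives
$$T^RpN^\gamma=a^Rn^{-1/2}k_0^{(R-1)/2}N^\gamma(\log n)^{2R-2}\to0.$$
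At most two hat functions are nonzero at any point, and $M\le N$. Since $\gamma\le R$,
$$E|X(x)-X(x')|^R\le CT^Rp\min(1,N|x-x'|)^R\le o(1)\,|x-x'|^\gamma.$$
The same bound holds after centering, which proves (2.2). As $\gamma>1$ and $X(0)=0$, Kolmogorov's criterion gives (A4).

Next we show that the models cannot be distinguished. For $0\le u\le T$, let $f_u$ be the density of $\varepsilon_{11}+uU_1$. If $|y|\le4u$, then
$$f_u(y)\le C/(2+u)\le Cf(y)\log^2n.$$
If $|y|>4u$, then $f_u(y)\le f(y/2)\le Cf(y)$. Therefore
$$\chi^2\{(1-p)f+pf_u,\ f\}\le p^2\int f_u^2/f\le Cp^2\log^2n.$$

Reveal the $\zeta_i$. The variables $Y_{ij}-\zeta_i$ are independent under both models, and at most $nk_0$ of them have different laws. Their $\chi^2$ divergences sum to $O(\log^{-2}n)$. The total variation distance between the models thus tends to zero.

Finally, consider the contrast $\bar m\{1/(2M)\}-\bar m(0)$. It is zero under the first model. Under the second, it has mean $an^{-1/2}$ and variance at most $CT^2p/n=o(1/n)$. An estimator that is oracle efficient along both sequences would give a consistent test between them, which is impossible. ∎

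### A.9. Proof of Corollary 1

By Lemma A.3, $E\Omega_{ij}^2\le n^{o(1)}N^{-2\gamma/R}\le n^{-c}$. Truncation by (A.2) and Lemma A.1(b) give $\max_jn^{-1}\sum_i\Omega_{ij}^2=O_p(n^{-c'})$ for some $c'>0$. Lemma A.3 and (A.1) then yield
$$\max_j\frac1n\sum_id_{ij}^2=o_p(1/\log n). \tag{A.9}$$

By definition,
$$\hat Z_{ij}=Z_i(x_j)-\bar Z(x_j)-(d_{ij}-\bar d_j).$$
The law of large numbers in $C[0,1]$, (A.9) and the continuity of $G$ prove the uniform consistency of $\hat G$.

Let $E_g$ denote expectation over the multipliers. The Gaussian maximal inequality and (A.9) give
$$E_g\max_j\Big|n^{-1/2}\sum_ig_i(d_{ij}-\bar d_j)\Big|\le C\Big(\log N\,\max_j\frac1n\sum_id_{ij}^2\Big)^{1/2}=o_p(1).$$
The term involving $\bar Z$ is bounded by $\|\bar Z\|\,|n^{-1/2}\sum_ig_i|=o_p(1)$.

By (A4), $Z$ satisfies the central limit theorem in $C[0,1]$. The conditional multiplier central limit theorem (van der Vaart and Wellner, 1996, Theorem 2.9.6) then states that the conditional law of $n^{-1/2}\sum_ig_iZ_i$ converges weakly, in probability, to the same Gaussian limit. Since the mesh $1/N$ tends to zero, the conditional law of the statistic in Sec. 4 converges in probability to the law of $\|\zeta\|$.

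The distribution function of $\|\zeta\|$ vanishes at zero. On $(0,\infty)$ it is positive, log-concave and less than one. It is therefore continuous and strictly increasing there, and $\hat Q_{1-\alpha}\to Q_{1-\alpha}$ in probability.

Oracle efficiency gives $n^{1/2}(\tilde m-m)=n^{1/2}\bar Z+o_p(1)$ uniformly. The coverage statement follows from the central limit theorem and Slutsky's lemma. ∎
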